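# A Pseudo-Lipschitz Perspective on Communication Rounds in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ workers each hold $n$ i.i.d. samples and want to learn as accurately as if the data were pooled. For well-conditioned problems, known methods take about $\log N/\log n$ communication rounds. Known lower bounds either stop at one round or restrict the form of the algorithm, so they do not show that this interaction is needed. We settle the question using the heterogeneity-driven pseudo-Lipschitz constant $L_h$ of Wang et al. (2024). For a $\mu$-strongly convex risk with gradient divergence $\zeta$, the minimax excess risk after $R$ rounds is of order

$$\frac{\zeta^2}{\mu n}\left[\frac1N+\left(\Theta(1)\cdot\frac{L_h^2}{\mu^2 n}\right)^{R}\right].$$

This holds when $n$ exceeds a condition number by a logarithmic factor and the dimension is at least polylogarithmic in $N$. The lower bound covers arbitrary protocols, even with a free downlink and messages of length exponential in the dimension. The upper bound is attained by a merging scheme in which each worker speaks once and sends two vectors. We also determine the exact rate for every higher order of smoothness.

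## 1 Introduction

Distributed learning aims to reach the accuracy of centralized training while the data stay where they were collected. We study the problem

$$\min_{x\in\mathbb R^d}\ \big\{f(x):=\mathbb E_{z\sim\mathcal D}\,\ell(x;z)\big\},\tag{1}$$

where $\ell$ is a loss function and $f$ is strongly convex. Each of $N$ workers holds $n$ independent samples from $\mathcal D$. A single worker can achieve an excess risk of order $1/n$. Pooling the data gives order $1/(Nn)$, which we call the *centralized rate*.

**The number of rounds needed for the centralized rate is not understood.** Under suitable smoothness conditions, averaging the local models once is enough for $N\lesssim n$ (Zhang et al., 2013). For larger $N$, the server can repeatedly broadcast a model and collect gradients. This reaches the centralized rate in about $\log N/\log n$ rounds (Jordan et al., 2019). These results leave open whether a better protocol could serve any polynomial number of workers in two rounds. The multi-round lower bounds of Arjevani & Shamir (2015) do not exclude this, because they restrict the updates and do not use i.i.d. data.

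**What averaging loses is a gradient gap, and this gap is cheap to estimate.** In their analysis of FedAvg, Wang et al. (2024) focus on the difference between the averaged local gradients and the gradient at the averaged model. They bound it by $L_h$ times the spread of the local models. The gradient divergence $\zeta$ enters only through that spread.

We turn this observation into a statistical one. A worker that receives several models can estimate the gap from its own samples, with noise proportional to $L_h$ times the spread. Correcting for the gap multiplies the squared error due to the spread by about

$$\rho:=\frac{L_h^2}{\mu^2n}.\tag{2}$$

Our main theorem shows that no protocol can gain more than this factor per round, up to a constant.

**Contribution of this paper.**

1. We prove a lower bound for every number of rounds, with no restriction on local computation or on the content of messages (Theorem 4.3).
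2. We match it with a one-pass merging scheme (Theorem 4.2). For $N=n^a$ workers, the centralized rate takes exactly $\lceil a\rceil$ rounds. One upward pass over a tree of that depth achieves it.
3. For convex $\tilde L$-smooth losses, we obtain the same characterization with $\rho$ replaced by $\tilde L/(\mu n)$ (Proposition 5.2).
4. For losses with a Lipschitz $p$th derivative, we show that the minimax rate is $1/(Nn)+n^{-(1+p+\cdots+p^R)}$ (Theorem 5.3).

## 2 Related Work

One-shot averaging and a bias-corrected version were analyzed by Zhang et al. (2013). Multi-round methods include DANE (Shamir et al., 2014), surrogate likelihood methods (Jordan et al., 2019; Fan et al., 2023), distributed SVRG (Lee et al., 2017) and distributed Newton steps (Huang & Huo, 2019). Jordan et al. (2019) already gain a factor $n$ in squared error per round, with dimension-dependent constants and one broadcast per round. Our scheme obtains this gain with dimension-free constants and no message from the server. Its gradient correction is related to SVRG (Johnson & Zhang, 2013) and SARAH (Nguyen et al., 2017).

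The closest lower bound is due to Salehkaleybar et al. (2021). They consider one round and a server without data. They show that the error stays near that of a single worker unless the total communication is exponential in $d$. Arjevani & Shamir (2015) also treat unrestricted protocols, again for one round. Their multi-round bounds, and those of Lee et al. (2017), concern structured classes of algorithms. Shamir (2014) and Braverman et al. (2016) bound the number of bits rather than the number of rounds.

A separate line of work limits gradient queries (Woodworth et al., 2021), including recent analyses of local SGD and SCAFFOLD under Hessian similarity (Patel et al., 2026; Tovmasyan et al., 2026). Those bounds do not apply here, since our workers know their sample losses completely.

## 3 Preliminaries

Worker 1 acts as the server, and $N\ge2$. The loss $\ell$ is known and $\mathcal D$ is unknown. An **$(R,B)$-protocol** has $R\ge1$ rounds. In each round, workers $2,\dots,N$ simultaneously post messages of prescribed lengths. A message may depend on

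- the sender's data;
- all messages from earlier rounds;
- a shared random seed;
- the entire dataset of the server.

Each worker posts at most $B\ge1$ bits in total. The server then outputs $\hat x$. Since its data are public, the server can in effect broadcast anything at no cost. Both $R$ rounds of FedAvg and one upward pass over a tree of depth $R$ are special cases.

Let $x^*$ minimize $f$. We write $\Delta(x):=f(x)-f(x^*)$ and $\xi(x;z):=\nabla\ell(x;z)-\nabla f(x)$, and assume $\mathbb E\,\xi(x;z)=0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Assumption 3.1 (Global Objective).** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L_g$-Lipschitz, and $x^*\in\mathcal X:=\{x:\|x\|\le D\}$.

**Assumption 3.2 (Gradient Divergence at the Optimum).** $\mathbb E\|\nabla\ell(x^*;z)\|^2\le\zeta^2$.

## 4 Main Results

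All proofs are in Appendix A. Our third assumption is the condition of Wang et al. (2024) for two workers holding one sample each. We need it only in mean square.

**Assumption 4.1 (Pseudo-Lipschitz Condition on Samples).** For independent $z_1,z_2\sim\mathcal D$ and all $x_1,x_2$ with midpoint $\bar x$,

$$\mathbb E\Big\|\frac12\sum_{i=1}^2\big[\nabla\ell(x_i;z_i)-\nabla\ell(\bar x;z_i)\big]\Big\|^2\le\frac{L_h^2}{2}\sum_{i=1}^2\|x_i-\bar x\|^2 .$$

We take $L_h,\zeta>0$ and define

$$\Lambda:=\frac{8L_h^2}{\mu},\quad \kappa:=\frac{L_g+\Lambda}{\mu},\quad \beta:=\frac{\Lambda}{\mu n},\quad \tau:=\frac{\beta\zeta^2}{nN},\quad I:=\lfloor n/3\rfloor .$$

Note that $\beta=8\rho$. The upper bound requires

$$n\ge\kappa\cdot\max\Big\{10^4,\ 32\ln\frac{n\mu}{\Lambda},\ 32\ln\frac{n\mu^2D^2}{\zeta^2}\Big\},\tag{3}$$

which involves neither $N$ nor $d$.

**Algorithm 1 (corrected merging, at one worker).** The input is a possibly empty list of messages $(x_j,g_j)$, $j=1,\dots,b$.

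1. If the list is empty, set $y_0=0$ and $G(x;z)=\nabla\ell(x;z)$. Otherwise set $y_0=\frac1b\sum_jx_j$ and
$$G(x;z)=\frac1b\sum_jg_j+\Big[\nabla\ell(x;z)-\frac1b\sum_j\nabla\ell(x_j;z)\Big].\tag{4}$$
2. For $t=0,\dots,2I-1$, let $w_t=16\kappa+\max\{0,t-I\}$ and $\gamma_t=4/(\mu w_t)$. Using a fresh local sample $z_t$, set $y_{t+1}=\mathrm{Proj}_{\mathcal X}(y_t-\gamma_tG(y_t;z_t))$.
3. Average $y_I,\dots,y_{2I-1}$ with weights proportional to $w_t-1$. Obtain $x$ by rounding each coordinate toward zero on a grid of mesh $\sqrt{\tau/d}/L_g$.
4. Average $G(x;z)$ over $I$ unused samples. Obtain $g$ by independent unbiased rounding on a grid of mesh $\sqrt{\tau/d}$.
5. Send $(x,g)$. If $\|g\|>(N+2)L_gD$, or if a flag was received, send an overflow flag instead.

The server outputs its $x$, or $0$ if it received a flag. A message takes $B_0=O\big(d\log(2+NL_gD\sqrt{d/\tau})\big)$ bits.

We consider two layouts.

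- In the *tree layout*, the workers in use form a complete $b$-ary tree of depth $R$, with $b\ge2$ and the server at the root.
- In the *layered layout*, layer $k<R$ has $\lfloor N/2^{k+1}\rfloor$ workers and layer $R$ is the server. Each worker reads the whole preceding layer. If $R>\log_2N$, only $\lfloor\log_2N\rfloor$ rounds are used.

**Theorem 4.2 (One-Pass Merging).** Under Assumptions 3.1, 3.2, 4.1 and condition (3), Algorithm 1 satisfies

$$\mathbb E\Delta(\hat x)\le\frac{C\zeta^2}{\mu n}\Big(\frac1b+195\beta\Big)^R\tag{5}$$

in the tree layout. In the layered layout it satisfies

$$\mathbb E\Delta(\hat x)\le\underbrace{\frac{C\zeta^2}{\mu nN}}_{\text{centralized error}}+\underbrace{\frac{C\zeta^2}{\mu n}(194\beta)^R}_{\text{error due to limited rounds}}.\tag{6}$$

**Theorem 4.3 (Lower Bound for All Protocols).** Let $L_g\ge3\mu$, $D\ge\zeta/(\mu\sqrt n)$, $\rho\le1$ and

$$d\ge C(\log^2N+\log B).\tag{7}$$

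There are a loss and a finite family of distributions satisfying Assumptions 3.1, 3.2 and 4.1 such that every $(R,B)$-protocol has, on some member of the family,

$$\mathbb E\Delta(\hat x)\ge\frac\mu2\,\mathbb E\|\hat x-x^*\|^2\ge\frac{c\,\zeta^2}{\mu n}\Big[\frac1N+(c\rho)^R\Big].\tag{8}$$

If $L_h\le\mu$, every sample loss is $\mu$-strongly convex and $3\mu$-smooth.

**Longer messages cannot replace rounds.** The bounds (6) and (8) agree up to absolute constants in the prefactor and in the base of the power. This holds for all $B_0\le B\le e^{cd}$ once $d\ge C\log^2N$. Under these assumptions, sending Hessians or larger summaries therefore gives no essential advantage over sending two vectors.

**Corollary 4.4 (Exact Number of Rounds).** Fix positive $\mu,L_g,L_h,\zeta,D$ and $a$, with $L_g\ge3\mu$. Let $n\to\infty$ with $N=\lceil n^a\rceil$, and let $d$ and $B\ge B_0$ satisfy (7). For fixed $R$, a worst-case excess risk of $O(1/(Nn))$ is achievable if and only if $R\ge a$. The tree layout of depth $\lceil a\rceil$ achieves it.

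**The square-root barrier is the first of a sequence.** With $Nn$ samples in total, $R$ rounds support up to order $(Nn)^{R/(R+1)}$ workers. For $R=1$, this is the threshold familiar from one-shot averaging.

## 5 Discussions

### 5.1 The Role of $L_h$

**The number of rounds depends on $L_h$ and not on $\zeta$.** The gradient divergence multiplies both terms of (6) and (8), so it cancels when they are compared. For small $\rho$, the centralized rate takes about $\log N/\log(1/\rho)$ rounds. One round suffices precisely when $L_h^2\lesssim\mu^2n/N$. Wang et al. (2024) observed that a single aggregation suffices when $L_h=0$. Our bounds show how the number of rounds grows as $L_h$ increases.

**Where the pseudo-Lipschitz condition enters.** At $x=y_0$, the bracket in (4) is the gradient at the averaged model minus the averaged gradient, evaluated on one sample. The next proposition controls its noise.

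**Proposition 5.1.** Assumptions 3.1 and 4.1 imply

$$\mathbb E\|\xi(x;z)-\xi(x^*;z)\|^2\le\Lambda\,\Delta(x)\quad\text{for all }x.\tag{9}$$

If every $\ell(\cdot;z)$ is convex and $\tilde L$-smooth, then (9) holds with $\Lambda=2\tilde L$, without Assumption 4.1.

**Proposition 5.2 (Convex Smooth Losses).** Replace Assumption 4.1 by convexity and $\tilde L$-smoothness of every loss, with $\tilde L\ge3\mu$. Then Theorem 4.2 holds with $\Lambda=2\tilde L$. If $n\ge(\tilde L/\mu)\log_2(4N)$, the lower bound (8) holds for this class with $\rho=\tilde L/(\mu n)$, under the other conditions of Theorem 4.3.

### 5.2 Analysis for Smoother Losses

Statistical analyses often assume a Lipschitz Hessian. Our lower bound extends to this case, and is matched by estimating a Taylor remainder in place of the gradient gap. Norms of derivatives are operator norms.

**Theorem 5.3 (Higher-Order Smoothness).** Fix integers $p\ge2$ and $R\ge1$, and positive $\mu,\tilde L,\zeta,D$ with $\tilde L\ge3\mu$ and $D\ge\zeta/\mu$. Consider the problems with $\|x^*\|\le D$ such that, for all $x$ and $z$,

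$$\nabla^2\ell(x;z)\succeq\mu\mathbf I,\qquad\|\nabla^j\ell(x;z)\|\le\tilde L\ \ (2\le j\le p+1),\qquad\|\nabla\ell(x^*;z)\|\le\zeta .$$

Suppose that $n>R$, $B\ge Cd^p\log(dnN)$ and (7) holds. Then the minimax excess risk of $(R,B)$-protocols is

$$\Theta\Big(\frac1{Nn}+n^{-(1+p+\cdots+p^R)}\Big).$$

Here the constants depend on the fixed parameters but not on $n$, $N$ or $d$.

With Lipschitz Hessians, $N=n^a$ workers therefore need exactly $\lceil\log_2(a+2)\rceil-1$ rounds. No fixed order of smoothness allows one fixed number of rounds to serve every $a$.

**Limitations.** Our characterization does not cover local datasets too small for (3) or dimensions too small for (7). The samples in the hard instance have long descriptions. Some such feature is unavoidable, since a worker able to post its dataset would finish in one round. If the server holds no data, the lower bounds still apply, and the upper bounds may take an additional round.

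## 6 Conclusion

We determined the trade-off between communication rounds and statistical accuracy for well-conditioned distributed learning. The gap between averaged gradients and the gradient at the averaged model can be estimated locally, which reduces the error by a factor of order $\mu^2n/L_h^2$ per round. No protocol with subexponential messages does essentially better, and a single pass of model merging attains this limit.

## Appendix A: Proofs

### A.1 Technical Novelty

(1) Local models are biased, and averaging does not remove their bias. We attach to each model an unbiased estimate of the true gradient at that model, and preserve this property through every merge. The step size schedule follows Stich (2019).

(2) The lower bound hides the minimizer at the end of a path through nested balls. It draws on pointer chasing and round elimination (Nisan & Wigderson, 1993; Alon et al., 2015; Joseph et al., 2019) and on hiding one biased block among many (Shamir, 2014). Our difficulty is that all workers sample from one distribution, so each has information about every pointer. We handle it by truncating the path at a different depth for each worker and changing one depth at a time.

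### A.2 Additional Lemmas

The first two lemmas assume Assumptions 3.1 and 3.2, (3) and (9). They concern Algorithm 1 without the overflow rule.

**Lemma A.1 (Local Updates).** Suppose that $G(x;z)=\nabla f(x)+e+\eta(x;z)$ for a fixed vector $e$, where $\mathbb E\eta(x;z)=0$ and $\mathbb E\|\eta(x;z)\|^2\le2\Lambda\Delta(x)+\nu$. Then the unrounded average $\tilde x$ in Step 3 satisfies

$$\mu\,\mathbb E\Delta(\tilde x)\le\frac{\mu^2}2\exp\Big(-\frac n{32\kappa}\Big)\|y_0-x^*\|^2+6\|e\|^2+\frac{48\nu}n .$$

The *error* of a message $(x,g)$ is $e:=g-\nabla f(x)$. Let $U_0:=17\zeta^2/n$.

**Lemma A.2 (One Merge).** A worker without inputs has $\mu\mathbb E\Delta(x)\le12U_0$, $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le U_0$.

Now let a worker have inputs with $\mu\mathbb E\Delta(x_j)\le E$, whose average error $\bar e$ satisfies $\mathbb E\|\bar e\|^2\le W$. Its error is $\bar e+\omega$, where $\omega$ has mean zero given all earlier messages, and

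$$E':=\mu\mathbb E\Delta(x)\le12W+194\beta E+\tau,\qquad\mathbb E\|\omega\|^2\le8\beta(E+E')+\tau.\tag{10}$$

**The planted path.** Let $\mathcal S=\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ covers at most a fraction $e^{-d/8}$ of $\mathcal S$. Greedy packing therefore gives a set $\mathcal C\subset\mathcal S$ of size $Q\ge e^{d/8}$ with pairwise Euclidean distances at least $1$.

A *node* is a string $v\in\mathcal C^k$ with $0\le k\le R$. A sample is $z=(s_v)_v$, with one vector $s_v\in\mathcal S$ for each node. In a dataset $X$ of $n$ samples, the *block* $Y_v$ consists of the $n$ vectors at node $v$.

Set $\alpha=1/(8\sqrt n)$. For $u\in\mathcal C$, define a density with respect to the uniform law of a block by

$$\lambda_u(Y)=\prod_{s\in Y}\prod_{l=1}^d(1+\alpha d\,u_ls_l).$$

Under this density, the $n$ vectors are i.i.d. with mean $\alpha u$. Under the uniform law,

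$$\mathbb E\lambda_u^2=K:=(1+\alpha^2)^{nd}\le e^{d/64}.$$

For a string $v=(v_0,\dots,v_{k-1})$ with $k\le R+1$, let $P_v$ be the law of $X$ with density $\prod_{j<k}\lambda_{v_j}(Y_{v_{<j}})$. Here $v_{<j}$ is the prefix of length $j$. Thus the block at each proper prefix of $v$ is biased toward the next symbol, and all other blocks are uniform. All these laws have full support.

We draw $\theta=(\theta_0,\dots,\theta_R)$ uniformly from $\mathcal C^{R+1}$. Given $\theta$, the datasets $X_1,\dots,X_N$ are independent with law $P_\theta$. We assume $d\ge7$, so that $Q\ge2K$.

**Lemma A.3 (One Dataset Does Not Reveal the Path).** Let $v\in\mathcal C^k$ with $k\le R$. If $\chi\ge0$ satisfies $\sum_{u\in\mathcal C}\chi(u,X)^2\le A$ for every $X$, then

$$\mathbb E[\chi(\theta_k,X_1)\mid\theta_{<k}=v]\le K\sqrt{2A/Q}.$$

**Lemma A.4 (Short Messages).** Let $v\in\mathcal C^k$ with $k\le R-1$, and let $\phi(X)$ take at most $2^B$ values. There are numbers $\mathcal I_u\ge0$, depending only on $v$ and $\phi$, with $\sum_u\mathcal I_u\le B$ and the following property. For all $u,u'\in\mathcal C$, the laws of $\phi(X)$ under $P_{vu}$ and $P_{vuu'}$ are within total variation distance $2K\sqrt{\mathcal I_u}$.

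**Lemma A.5 (One Level per Round).** Suppose that $d\ge32\ln\big(24\sqrt B\,(3NR)^R\big)$. For any $(R,B)$-protocol, any guess of $\theta_R$ based on the messages, the seed, $X_1$ and $\theta_{<R}$ is correct with probability at most $1/4$.

**The hard loss.** Take positive radii $r_0,\dots,r_R$ with $r_k\le r_{k-1}/16$. For a string $v$ of length $k$, put $m_v=\sum_{j<k}r_jv_j$. Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$. Let $\psi_\emptyset(x;s)=\langle s,x\rangle$. For a node $v$ of depth $k\ge1$, let

$$\psi_v(x;s)=\langle s,x-m_v\rangle\,\varphi\big(\|x-m_v\|^2/r_{k-1}^2\big).$$

Rescaling and differentiating along lines gives $\|\nabla^j\psi_v\|\le M_jr_{k-1}^{1-j}$ for unit $s$, where $M_j\ge1$ depends only on $j$. Define

$$\ell(x;z)=\mu\|x\|^2-\frac{2\mu}\alpha\sum_{k=0}^Rr_k\sum_{v\in\mathcal C^k}\psi_v(x;s_v).\tag{11}$$

Let $f_\theta$ be its mean under the planted path $\theta$.

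**Lemma A.6 (Embedding).** For all $x$ and $z$:

1. $\|\nabla\ell(x;z)-2\mu x\|\le3M_1\mu r_0/\alpha$.
2. For $j\ge2$, the $j$th derivative of $\ell(x;z)-\mu\|x\|^2$ has norm at most $H_j:=\frac{2\mu M_j}\alpha\max_{k\ge1}r_kr_{k-1}^{1-j}$. That of $f_\theta(x)-\mu\|x\|^2$ has norm at most $\alpha H_j$.
3. $\nabla f_\theta(m_\theta)=0$ and $\|m_\theta\|\le2r_0$.

Moreover, under the condition of Lemma A.5, every $(R,B)$-protocol has $\|\hat x-m_\theta\|\ge r_R/2$ with probability at least $3/4$.

### A.3 Proof of Lemma A.1

Let $a_t=\mathbb E\|y_t-x^*\|^2$ and $\Delta_t=\mathbb E\Delta(y_t)$. We use

$$\langle\nabla f(y),y-x^*\rangle\ge\Delta(y)+\tfrac\mu2\|y-x^*\|^2,\qquad\|\nabla f(y)\|^2\le2L_g\Delta(y),$$

and $2|\langle e,y-x^*\rangle|\le\frac\mu2\|y-x^*\|^2+\frac2\mu\|e\|^2$. Since the projection is nonexpansive and $\gamma_t\le1/(4\kappa\mu)$,

$$\begin{aligned}a_{t+1}&\le\Big(1-\frac{\gamma_t\mu}2\Big)a_t-2\gamma_t\Delta_t+\frac{2\gamma_t}\mu\|e\|^2+\gamma_t^2\big[(4L_g+2\Lambda)\Delta_t+2\|e\|^2+\nu\big]\\&\le\Big(1-\frac2{w_t}\Big)a_t-\gamma_t\Delta_t+\frac{3\gamma_t}\mu\|e\|^2+\gamma_t^2\nu .\end{aligned}\tag{12}$$

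The first $I$ steps have $w_t=16\kappa$. Dropping $-\gamma_t\Delta_t$ and unrolling gives

$$a_I\le\exp\Big(-\frac I{8\kappa}\Big)a_0+\frac{6\|e\|^2}{\mu^2}+\frac\nu{2\kappa\mu^2}.$$

For $t\ge I$, multiply (12) by $(w_t-1)/\gamma_t$ to obtain

$$(w_t-1)\Delta_t\le\frac\mu4\big[(w_t-1)(w_t-2)a_t-w_t(w_t-1)a_{t+1}\big]+\frac{3(w_t-1)}\mu\|e\|^2+\frac{4\nu}\mu .$$

The bracket telescopes, and the weights sum to at least $I^2/2$. By convexity,

$$\mathbb E\Delta(\tilde x)\le\frac\mu2\Big(\frac{16\kappa}I\Big)^2a_I+\frac{3\|e\|^2}\mu+\frac{8\nu}{\mu I}.$$

Substituting the bound on $a_I$ and using $I\ge n/4\ge16\kappa$ proves the lemma. ∎

### A.4 Proof of Lemma A.2

Smoothness gives $\Delta(x)\le2\Delta(\tilde x)+L_g\|x-\tilde x\|^2$. Hence rounding the model yields $\mu\Delta(x)\le2\mu\Delta(\tilde x)+\tau$. Rounding the gradient adds a centered error with second moment at most $\tau$. By (3),

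$$\exp(-n/(32\kappa))\le\min\{\beta,\ \zeta^2/(n\mu^2D^2)\},\qquad\beta\le10^{-4}.$$

For a worker without inputs, (9) shows that Lemma A.1 applies with $e=0$ and $\nu=2\zeta^2$. Thus

$$\mu\mathbb E\Delta(x)\le193\zeta^2/n+\tau\le12U_0 .$$

Step 4 uses fresh samples. The error of the message is therefore centered, with second moment at most $8\zeta^2/n+96\beta U_0+\tau\le U_0$.

For a worker with inputs, condition on all earlier messages, which are independent of its data. Let $\bar\Delta=\frac1b\sum_j\Delta(x_j)$. By (4), $G=\nabla f+\bar e+\eta$, where

$$\eta(x;z)=\xi(x;z)-\frac1b\sum_j\xi(x_j;z).$$

Adding and subtracting $\xi(x^*;z)$ and applying (9) gives

$$\mathbb E\|\eta(x;z)\|^2\le2\Lambda(\Delta(x)+\bar\Delta).\tag{13}$$

We also have $\frac\mu2\|y_0-x^*\|^2\le\bar\Delta$. Lemma A.1 with $\nu=2\Lambda\bar\Delta$ bounds the conditional mean of $\mu\Delta(\tilde x)$ by $6\|\bar e\|^2+97\beta\mu\bar\Delta$. This gives the first part of (10).

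Finally, $\omega$ is the average of $I$ fresh copies of $\eta(x;z)$, plus the rounding error. The second part follows from (13) and $I\ge n/4$. ∎

### A.5 Proof of Lemma A.3

Let $\Gamma_v$ be the density, with respect to $P_v$, of the law of $X_1$ given $\theta_{<k}=v$. It equals $1$ for strings of length $R+1$, and

$$\Gamma_v=\frac1Q\sum_u\lambda_u(Y_v)\,\Gamma_{vu}.$$

By induction, $\Gamma_{vu}$ depends only on the blocks in the subtree rooted at $vu$. Under $P_v$, these blocks are uniform. Hence the variables $\Gamma_{vu}$ have mean one and are independent of each other and of $Y_v$.

Let $S_k=\mathbb E_{P_v}\Gamma_v^2$, which depends only on $k$. Separating the diagonal terms and using $\mathbb E\lambda_u\lambda_{u'}\le K$ gives

$$S_k\le K+\frac KQS_{k+1}.$$

Since $S_{R+1}=1$ and $Q\ge2K$, we have $S_k\le2K$ for all $k$.

Given $\theta_{<k}=v$, the pair $(\theta_k,X_1)$ has density $\lambda_u(Y_v)\Gamma_{vu}$ with respect to $\mathrm{Unif}(\mathcal C)\otimes P_v$. Under this product measure, the density has second moment at most $2K^2$, and $\chi$ has second moment at most $A/Q$. The Cauchy–Schwarz inequality completes the proof. ∎

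### A.6 Proof of Lemma A.4

Under $P_v$, the blocks $Y_v$ and $(Y_{vu})_{u\in\mathcal C}$ are independent and uniform. Let $\mathcal I_u$ be the mutual information, in nats, between $Y_{vu}$ and $(\phi,Y_v)$ under $P_v$. By independence,

$$\sum_u\mathcal I_u\le\mathrm I\big((Y_{vu})_u;\phi,Y_v\big)=\mathrm I\big((Y_{vu})_u;\phi\mid Y_v\big)\le B .$$

Let $J$ be the joint law of $Y_{vu}$ and $(\phi,Y_v)$ under $P_v$. Let $J'$ be the product of these two marginals, so that $\mathrm{KL}(J\|J')=\mathcal I_u$. For a set $\mathcal A$ of values of $\phi$, put

$$\Phi=\mathbf 1\{\phi\in\mathcal A\}\,\lambda_u(Y_v)\,\lambda_{u'}(Y_{vu}).$$

Then $\mathbb E_J\Phi=P_{vuu'}(\phi\in\mathcal A)$ and $\mathbb E_{J'}\Phi=P_{vu}(\phi\in\mathcal A)$.

The two blocks are independent and uniform under both $J$ and $J'$, so both second moments of $\Phi$ are at most $K^2$. By Cauchy–Schwarz,

$$|\mathbb E_J\Phi-\mathbb E_{J'}\Phi|^2\le\sum\Phi^2\big(\sqrt J+\sqrt{J'}\big)^2\cdot\sum\big(\sqrt J-\sqrt{J'}\big)^2\le4K^2\,\mathcal I_u .$$

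The last step uses $\sum(\sqrt J-\sqrt{J'})^2\le\mathrm{KL}(J\|J')$. ∎

### A.7 Proof of Lemma A.5

It suffices to treat each value of the seed, so let the protocol and the guess be deterministic.

A *configuration* is a vector $h=(h_2,\dots,h_N)\in\{0,\dots,R+1\}^{N-1}$. Under $h$, we draw $\theta$ uniformly and then independently draw $X_1\sim P_\theta$ and $X_i\sim P_{\theta_{<h_i}}$ for $i\ge2$. The true experiment has all $h_i=R+1$.

Let $Z=(\theta,X_1)$, and let $\Pi_r$ be the messages of the first $r$ rounds. Define $\epsilon_r$ as the largest total variation distance between the laws of $(Z,\Pi_r)$ under two configurations whose entries are all at least $r$. Then $\epsilon_0=0$. We claim that for $1\le r\le R$,

$$\epsilon_r\le NR\,(2\epsilon_{r-1}+\delta),\qquad\delta:=3K^2\sqrt{B/Q}.\tag{14}$$

For fixed $X_1$, the event that $\Pi_{r-1}$ takes a given value is a product of constraints on the individual datasets. This gives the following property.

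(∗) Given $(Z,\Pi_{r-1})$, the round-$r$ messages are independent. The conditional law of worker $i$'s message depends on the configuration only through $h_i$.

Let $h$ and $h'$ have all entries at least $r$, and agree except that $h_i=k$ and $h'_i=k+1$. Let $\pi$ be worker $i$'s round-$r$ message. We bound the distance between the two laws of $(Z,\Pi_r)$ in three steps.

*Step 1: discard the other round-$r$ messages.* By (∗), these messages are generated by the same conditional law under $h$ and $h'$. It is therefore enough to compare the laws of $(Z,\Pi_{r-1},\pi)$.

*Step 2: truncate the other workers' paths.* Obtain $\tilde h$ and $\tilde h'$ from $h$ and $h'$ by lowering every entry except the $i$th to $r-1$. Passing from $h$ to $\tilde h$ changes the law of $(Z,\Pi_{r-1})$ by at most $\epsilon_{r-1}$. By (∗), it leaves the conditional law of $\pi$ unchanged. The same is true for $h'$ and $\tilde h'$, so this step costs at most $2\epsilon_{r-1}$.

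*Step 3: compare $\tilde h$ and $\tilde h'$.* Let $O$ collect the datasets of all workers other than $1$ and $i$. The law of $(Z,O)$ is the same under both configurations. Once $(X_1,O)$ is fixed, the bits posted by worker $i$ form a function $\phi(X_i)$ with at most $2^B$ values, and they determine all messages.

Put $v=\theta_{<k-1}$. Given $(Z,O)$, the dataset $X_i$ has law $P_{v\theta_{k-1}}$ under $\tilde h$ and law $P_{v\theta_{k-1}\theta_k}$ under $\tilde h'$. By Lemma A.4, the distance is at most

$$2K\,\mathbb E\sqrt{\mathcal I_{\theta_{k-1}}},$$

where the numbers $\mathcal I_u$ depend only on $(v,X_1,O)$ and sum to at most $B$.

The law of $O$ depends on $\theta$ only through $\theta_{<r-1}$, which is a prefix of $v$ because $k\ge r$. Thus $O$ is independent of $(\theta_{k-1},X_1)$ given $v$. Applying Lemma A.3 for each fixed $(v,O)$ bounds the distance by $2K^2\sqrt{2B/Q}\le\delta$.

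Any two configurations with entries at least $r$ are connected by at most $NR$ such unit changes. This proves (14). By induction, $\epsilon_R\le(3NR)^R\delta$.

Finally, consider the configuration $(R,\dots,R)$. There, $X_2,\dots,X_N$ are independent of $(\theta_R,X_1)$ given $\theta_{<R}$. Fix them, and apply Lemma A.3 to the indicator that the guess equals $u$, with $A=1$. The guess succeeds with probability at most $K\sqrt{2/Q}\le\delta$. In the true experiment, its success probability is therefore at most

$$\epsilon_R+\delta\le6(3NR)^R\sqrt B\,e^{-d/32}\le\tfrac14 .\qquad∎$$

### A.8 Proof of Lemma A.6

For $k\ge1$ we have $\sum_{j\ge k}r_j\le r_{k-1}/15$. Two nodes of depth $k$ that first differ in position $j$ thus have centers at distance at least $\frac{13}{15}r_j\ge\frac{13}{15}r_{k-1}$. The support of $\psi_v$ lies within $r_{k-1}/4$ of $m_v$, so supports at the same depth are disjoint. Summing one term per depth gives part 1.

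For $v$ of depth $k\ge1$, the derivatives of $\psi_v$ of order at least two vanish outside the shell

$$r_{k-1}/8\le\|x-m_v\|\le r_{k-1}/4 .$$

The support of any proper descendant of $v$ lies within $r_{k-1}/15+r_{k-1}/64<r_{k-1}/8$ of $m_v$. Hence all shells, at all depths, are disjoint. This gives part 2 for $\ell$. Since $\psi_v$ is linear in $s$,

$$f_\theta(x)=\mu\|x\|^2-2\mu\sum_{k=0}^Rr_k\,\psi_{\theta_{<k}}(x;\theta_k),$$

which gives part 2 for $f_\theta$.

Every cutoff along the path equals one near $m_\theta$. Therefore $\nabla f_\theta(m_\theta)=2\mu m_\theta-2\mu\sum_kr_k\theta_k=0$. Also $\|m_\theta\|\le\sum_kr_k\le2r_0$, which proves part 3.

Given $\theta_{<R}$, the candidates for $m_\theta$ are at least $r_R$ apart. If $\|\hat x-m_\theta\|<r_R/2$, the nearest candidate identifies $\theta_R$. The last claim now follows from Lemma A.5. ∎

### A.9 Proof of Theorem 4.2

Condition (9) holds by Proposition 5.1. We first ignore overflow. Let $E_k$ be the value of $\mu\mathbb E\Delta(x)$ at height $k$.

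*Tree layout.* Let $V_k$ be the second moment of the error at height $k$, and let $U_k=U_0(1/b+195\beta)^k$. Since $b^k\le N$, we have $\tau\le\beta U_k$. Errors of siblings are independent and centered, so their average has second moment $V_k/b$.

We show that $V_k\le U_k$ and $E_k\le12U_k$. Lemma A.2 gives the case $k=0$. For the inductive step, (10) gives

$$E_{k+1}\le\frac{12U_k}b+(12\cdot194+1)\beta U_k\le12U_{k+1}.$$

Since $U_{k+1}\le U_k$, it also gives

$$V_{k+1}\le\frac{U_k}b+96\beta(U_k+U_{k+1})+\beta U_k\le\Big(\frac1b+193\beta\Big)U_k\le U_{k+1}.$$

Taking $k=R$ yields (5).

*Layered layout.* First let $R\le\log_2N$. The layers below the server use at most $N-1$ workers, and layer $k<R$ has at least $N/2^{k+2}$ of them.

Let $W_k$ be the second moment of the average error in layer $k$, and put $A=U_0/N$. Then $W_0\le4A$ and $\tau\le\beta A$. Within a layer, the terms $\omega$ are conditionally independent and centered. Hence (10) gives

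$$E_{k+1}\le12W_k+194\beta E_k+\tau,\qquad W_{k+1}\le W_k+\frac{2^{k+3}}N\big[8\beta(E_k+E_{k+1})+\tau\big],$$

where the second inequality is for $k\le R-2$.

Suppose that $W_0,\dots,W_k\le5A$. The first inequality gives

$$E_j\le12U_0(194\beta)^j+62A\qquad(j\le k+1).\tag{15}$$

If $k\le R-2$, we use $194\beta\le1/5$ and $\sum_{j\le R-2}2^{j+3}\le4N$ to obtain

$$W_{k+1}\le4A+\sum_{j=0}^k\frac{2^{j+3}}N\big[192\beta U_05^{-j}+993\beta A\big]\le4A+6532\beta A\le5A .$$

By induction, (15) holds for $j=R$, which is (6). If $R>\log_2N$, the shortened protocol has $(194\beta)^{\lfloor\log_2N\rfloor}\le2/N$, so (6) holds again.

*Overflow.* In both layouts, every message has $\mathbb E\|e\|^2\le CU_0$. Since $\|\nabla f\|\le2L_gD$ on $\mathcal X$, an overflow requires $\|e\|>NL_gD$. By Markov's inequality and a union bound, some overflow occurs with probability at most $CU_0/(NL_g^2D^2)$.

In that event the output is $0$, and $\Delta(0)\le L_gD^2/2$. The added risk is at most $CU_0/(\mu N)$, which both bounds absorb. ∎

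### A.10 Proof of Theorem 4.3 and Corollary 4.4

We prove each term of (8) separately and use the instance for the larger one.

*The term $1/N$.* Let $\ell(x;s)=\mu\|x\|^2-\frac\zeta2s\,x^{(1)}$, where $x^{(1)}$ is the first coordinate. Let $s\in\{\pm1\}$ have mean $\pm\varepsilon$, with $\varepsilon=1/(4\sqrt{Nn})$. All assumptions hold, and the two minimizers are $\zeta\varepsilon/(2\mu)$ apart.

The KL divergence between the two laws of the pooled data is at most $3Nn\varepsilon^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Under one of the two laws, any estimator is therefore at distance at least $\zeta\varepsilon/(4\mu)$ from the minimizer with probability at least $1/3$.

*The term $(c\rho)^R$.* If $R\ge\log_2N$, this term is at most $1/N$ for $c\le1/2$. Otherwise, (7) implies the condition of Lemma A.5. Use the loss (11) with

$$r_0=\frac{\alpha\zeta}{6M_1\mu},\qquad\frac{r_k}{r_{k-1}}=\frac{\alpha L_h}{2M_2\mu}=\frac{\sqrt\rho}{16M_2}\le\frac1{16}.$$

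Then $H_2=L_h$ and $\alpha H_2\le\mu$. We verify the assumptions with Lemma A.6.

- The Hessian of $f_\theta$ lies between $\mu\mathbf I$ and $3\mu\mathbf I$. Its minimizer is $m_\theta$, with $\|m_\theta\|\le2r_0\le D$.
- We have $\|\nabla\ell(x;z)-2\mu x\|\le\zeta/2$, so $\|\xi(x;z)\|\le\zeta$ everywhere.
- Each gradient is the common linear map $2\mu x$ plus an $L_h$-Lipschitz map. The linear part cancels in Assumption 4.1, which therefore holds for every pair of samples.

If $L_h\le\mu$, the Hessian of every sample loss also lies between $\mu\mathbf I$ and $3\mu\mathbf I$.

By Lemma A.6, with probability at least $3/4$,

$$\|\hat x-x^*\|^2\ge\frac{r_R^2}4\ge\frac{c\,\zeta^2}{\mu^2n}(c\rho)^R.\tag{16}$$

This probability is averaged over $\theta$, so the same bound holds for some fixed $\theta$. The theorem follows.

For Corollary 4.4, note that (3) holds for large $n$ and that $\rho=\Theta(1/n)$. If $R<a$, then (8) exceeds $1/(Nn)$ by a factor of order $n^{a-R}$. If $R=\lceil a\rceil$, take $b=\lfloor(N/2)^{1/R}\rfloor$. The tree has at most $2b^R\le N$ nodes. Since $b=O(n)$, the bound (5) is $O(1/(Nn))$. ∎

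### A.11 Proof of Propositions 5.1 and 5.2

For Proposition 5.1, apply Assumption 4.1 with $x_1=x$ and $x_2=2x^*-x$. The second moment on the left is at least the variance. By independence, this is at least the variance of the first summand. Hence

$$\tfrac14\mathbb E\|\xi(x;z)-\xi(x^*;z)\|^2\le L_h^2\|x-x^*\|^2\le\frac{2L_h^2}\mu\Delta(x).$$

For a convex $\tilde L$-smooth loss, co-coercivity gives

$$\|\nabla\ell(x;z)-\nabla\ell(x^*;z)\|^2\le2\tilde L\big[\ell(x;z)-\ell(x^*;z)-\langle\nabla\ell(x^*;z),x-x^*\rangle\big].$$

Taking expectations proves (9) with $\Lambda=2\tilde L$.

The upper bound in Proposition 5.2 follows because the proof of Theorem 4.2 uses Assumption 4.1 only through (9). The two-point instance of Section A.10 gives the term $1/N$ of the lower bound. It remains to prove the other term for $R<\log_2N$.

Let $q=3\mu/\tilde L$ and $n'=\lceil6qn\rceil\le7qn$. Take the planted instance of Section A.10 with $n'$ samples per worker, $L_h=\mu$ and divergence $\sqrt q\,\zeta$. Define a new sample loss that equals $\ell/q$ with probability $q$ and is zero otherwise. It is convex and $\tilde L$-smooth. It has the same population risk, and it satisfies Assumption 3.2 with $\zeta$.

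Using the shared seed, a worker with $n'$ original samples can simulate $n$ new samples unless more than $n'$ of them are nonzero. Since $n'\ge6qn$, the Chernoff bound limits this probability to $2^{-n'}\le1/(4N)$. Thus any protocol for the new problem can be simulated on the original one, with failure probability at most $1/4$. By (16), with probability at least $1/2$ its squared error is at least

$$\frac{c\,q\zeta^2}{\mu^2n'}\Big(\frac c{n'}\Big)^R\ge\frac{c'\zeta^2}{\mu^2n}\Big(\frac{c'\tilde L}{\mu n}\Big)^R .\qquad∎$$

### A.12 Proof of Theorem 5.3

In this section, constants may depend on the fixed parameters.

*Lower bound.* The two-point instance gives the term $1/(Nn)$. If $R\ge\log_2N$, then $N$ is bounded and this term suffices.

Otherwise, use (11) with $r_0=c\alpha$ and $r_k=c\alpha r_{k-1}^p$. For small $c$, we have $r_0\le1$ and $r_k\le r_{k-1}/16$. We also have $H_j\le2\mu M_jc\le\mu$ for $2\le j\le p+1$. Parts 1 and 3 of Lemma A.6 give the required bounds on $\nabla\ell(x^*;z)$ and $x^*$. The instance therefore belongs to the class, and its risk is at least a constant times

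$$r_R^2=\Theta\big(n^{-(1+p+\cdots+p^R)}\big).$$

*Upper bound.* We use the following inequality of Pinelis (1994). The mean of $m$ independent centered vectors in a Hilbert space, each of norm at most $A$, has norm at least $t$ with probability at most $2\exp(-mt^2/(2A^2))$. Its $L^q$ norm is thus at most $C_qA/\sqrt m$.

Split every dataset into parts $0,\dots,R$ of size $\lfloor n/(R+1)\rfloor$. The server obtains $x_0$ by minimizing its part-0 empirical loss over $\mathcal X$. Write $\delta_k=\|x_k-x^*\|$. By strong convexity, $\mu\delta_0$ is at most the norm of the empirical gradient at $x^*$. Hence $\|\delta_0\|_{L^q}\le C_qn^{-1/2}$ for every $q\ge1$.

In round $k$, each worker sends the first $p$ derivatives of its part-$k$ empirical loss at $x_{k-1}$. Let $F$ be the server's part-$k$ loss, and let $\bar F$ be the average of the part-$k$ losses of all workers. Let $T$ denote Taylor expansion of degree $p$ at $x_{k-1}$. Up to an additive constant, the server knows

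$$\Psi=T\bar F+(F-TF).$$

Since $p\ge2$, we have $\nabla^2\Psi(x_{k-1})=\nabla^2\bar F(x_{k-1})\succeq\mu\mathbf I$. The third derivative of $\Psi$ is bounded on the unit ball around $x_{k-1}$. Thus $\Psi$ is $\mu/2$-strongly convex on a ball of constant radius $r^\circ\le1$ around $x_{k-1}$. Let $x_k$ minimize $\Psi$ over the intersection of this ball with $\mathcal X$.

If $\delta_{k-1}\le r^\circ$, then $x^*$ is feasible, so $\delta_k\le2\|\nabla\Psi(x^*)\|/\mu$. Since $\nabla f(x^*)=0$,

$$\nabla\Psi(x^*)=\nabla\big[T(\bar F-f)\big](x^*)+\nabla\big[(F-f)-T(F-f)\big](x^*).$$

Condition on $x_{k-1}$, which is independent of part $k$. The first term is a mean of $\Theta(Nn)$ independent centered bounded vectors. By Taylor's theorem, the second is a mean of $\Theta(n)$ independent centered vectors of norm at most $C\delta_{k-1}^p$.

If instead $\delta_{k-1}>r^\circ$, then $\delta_k\le2D\le C\delta_{k-1}^{p+1}$. Combining the two cases,

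$$\|\delta_k\|_{L^q}\le C_q\Big[(Nn)^{-1/2}+n^{-1/2}\|\delta_{k-1}\|_{L^{pq}}^p+\|\delta_{k-1}\|_{L^{(p+1)q}}^{p+1}\Big].$$

Put $\varepsilon_k=(Nn)^{-1/2}+n^{-(1+p+\cdots+p^k)/2}$. Then $\varepsilon_{k-1}\le2n^{-1/2}$ and $n^{-1/2}\varepsilon_{k-1}^p\le C\varepsilon_k$. Induction on $k$, for all $q$ at once, gives $\|\delta_k\|_{L^q}\le C_{q,k}\,\varepsilon_k$. Taking $k=R$ and $q=2$, and using $\Delta(x_R)\le\tilde L\delta_R^2/2$, gives the claimed rate.

The transmitted entries are bounded. Rounding them with $O(\log(dnN))$ bits each changes $\nabla^2\Psi$ by at most $\mu/4$ and $\nabla\Psi$ by at most $(Nn)^{-1/2}$ on the ball. This affects only the constants, so $O(d^p\log(dnN))$ bits per worker suffice. ∎
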